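# The Price of Outdated Strategies in N-Player Games Is √log N

Claude

*Autonomous unpublished manuscript*

## Abstract

In Decoupled SGD, each of $N$ players takes local gradient steps against outdated copies of the opponents' strategies. We ask whether the number of players costs communication when the total strength of their interaction is held fixed. Consider $\mu$-strongly monotone games in which the cross-player part of the Jacobian has spectral norm at most $\beta$. We first show that outdated strategies perturb the gradients by at most $(\ln N+\sqrt2)\beta$ times the distance moved, and that the term $\ln N$ is sharp, including its coefficient. We then determine the optimal number of communication rounds. For $\beta\ge\mu$ it is $\Theta\big(\frac{\beta}{\mu}\sqrt{\ln N}\,\ln\frac1\epsilon\big)$ in general games and $\Theta\big(\sqrt{\beta\ln N/\mu}\,\ln\frac1\epsilon\big)$ in potential games. An accelerated form of Decoupled SGD attains these rates. The lower bound holds for all randomized protocols with stochastic gradients and any dimension-independent number of local steps. For affine games the dependence on $N$ disappears.

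## 1 Introduction

Multi-agent learning, adversarial training and distributed control lead to games whose players run on different devices. A player's gradient depends on the current strategies of the others, and transmitting these is often more expensive than computing the gradient. Zindari et al. [2024] proposed Decoupled SGD for this situation: each player freezes the opponents' strategies, takes $K$ local steps, and only then communicates.

Their guarantee for $L$-smooth, $\mu$-strongly monotone games requires $\tilde O(NL^2/\mu^2)$ rounds. They explain the factor $N$ by the growing number of outdated parameters in each update. This explanation raises a question about the problem itself:

*If the total interaction between the players is fixed and local computation is cheap, do more players need more rounds?*

For affine games the answer is no. The error caused by outdated strategies is the cross-player part of the Jacobian applied to the displacement, so only the spectral norm of that part matters. In a nonlinear game, however, the $N$ players evaluate their gradients at $N$ different points, and estimating their errors one by one loses a factor of order $\sqrt N$. We show that the true loss is $\ln N$ in the gradients and $\sqrt{\ln N}$ in the number of rounds.

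### 1.1 Contributions

- We determine the worst-case error caused by outdated strategies. Relative to the interaction strength, it lies between $\ln N$ and $\ln N+\sqrt2$ (Theorem 1).
- We give an accelerated decoupled method whose number of rounds is independent of $L$ and grows as $\sqrt{\ln N}$ (Theorem 3).
- We prove a matching lower bound for randomized protocols with arbitrary queries and messages (Theorem 4). To our knowledge, it is the first lower bound in this setting that grows with $N$ at fixed interaction strength.
- Together these give the round complexity up to absolute constants, for every $N\ge2$, every interaction strength and every degree of asymmetry of the game (Corollary 5).

Section 2 states the problem and Section 3 reviews earlier work. Sections 4 and 5 give the notation, the method and the assumptions. Upper bounds are in Section 6 and the lower bound is in Section 7. All proofs are in the appendix.

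## 2 Problem formulation

Player $n\in[N]$, with $N\ge2$, chooses $z^n\in\mathbb R^{d_n}$ and wants to solve

$$\min_{z^n} f_n(z^n;z^{-n}),$$

where $z^{-n}$ collects the other strategies. The player has a stochastic oracle for $G_n(z):=\nabla_{z^n}f_n(z)$.

A *protocol* with $R$ rounds and $K$ local steps works as follows. The players share a random seed. In each round, each player makes up to $K$ adaptive calls to their own oracle, at arbitrary profiles $z$. At the end of the round, all queries and answers become public. After the last round, the output $\hat z$ is computed from the public information.

Any exchange of messages at the end of a round can be simulated in this model. In particular it contains Decoupled SGD. We count rounds, and we let $K$ depend on everything except the dimensions and the particular game.

## 3 Related works

We group the relevant work into three areas.

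**Local steps in games.** Decoupled SGD was introduced by Zindari et al. [2024] and studied independently by Yoon et al. [2025], whose round bounds depend on the players' own smoothness. Zindari et al. [2025] assume that the error from outdated strategies is at most $L_c$ times the displacement. They remove the dependence on smoothness when $L_c$ is small. Theorem 1 determines how large $L_c$ can be in terms of the Jacobian.

The closest work is Luo et al. [2026]. For two-player convex–concave problems, they combine local proximal steps with an extragradient correction. Their round bound depends only on the cross-player smoothness and is optimal among gradient-span methods. They also extend the method to many players. We use the same kind of local step. Their lower bound is for two-player saddle problems and does not address $N$. Moreover, an extragradient analysis is linear in $L_c$, so even with Theorem 1 it gives $\ln N$ in place of $\sqrt{\ln N}$.

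**Acceleration.** Our inner loop adapts the accelerated proximal extragradient scheme of Monteiro and Svaiter [2013], and our outer loop follows Solodov and Svaiter [1999]. Kovalev et al. [2022] use related ideas for distributed minimization under similarity. Rates governed by the geometric mean of smoothness and coupling appear in Wang and Li [2020], and Podlipnova et al. [2027] prove them tight for the gradient complexity of saddle problems. Azizian et al. [2020] study acceleration through the shape of the Jacobian's spectrum. Our rate also has the geometric-mean form. What is new is that local computation replaces the smoothness by $\beta\ln N$, and by nothing of smaller order.

**Lower bound techniques.** We build on the chain quadratic of Nesterov [2004], which Arjevani and Shamir [2015] used for communication bounds. We also use random rotations [Woodworth and Srebro, 2016, Carmon et al., 2020] and an oracle that discloses information with small probability [Arjevani et al., 2023]. Our main ingredient is a convex entropy-type function (Lemma 7). Its gradient is a regularized relative of the map $w\mapsto(w_n\ln(|w_n|/\|w\|))_n$ of Kalton and Peck [1979]. The proof of Theorem 1 uses a continuous-time form of the random selectors of classical decoupling [de la Peña and Giné, 1999].

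## 4 Setting and preliminaries

### 4.1 Notations and basic definitions

Superscripts index players. Norms are Euclidean for vectors and spectral for matrices. Let $G=(G_1,\dots,G_N)$, let $J$ be its Jacobian, and let $z^\star$ be the Nash equilibrium, so that $G(z^\star)=0$. We start at $z_0=0$ and assume $\|z^\star\|\le B$.

For a matrix partitioned by players, $\operatorname{off}(\cdot)$ sets the diagonal blocks to zero. If $y$ was the last profile communicated and the players have since moved to $z$, the gradients they compute form the vector

$$G(z\mid y):=\big(G_n(z^n;y^{-n})\big)_{n\in[N]} .$$

## 5 Accelerated Decoupled SGD for N-player games

The method works in epochs. Each epoch approximately computes one proximal step of the game, using momentum across rounds.

**Algorithm 1** Accelerated Decoupled SGD

**Input:** $\alpha,\lambda>0$ and integers $T,S$. Put $a_k=k/(4\lambda)$ and $A=\sum_{k=1}^Ta_k$.

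**For** $s=0,\dots,S-1$:

1. Set $x_0=v_0=z_s$.
2. **For** $k=1,\dots,T$:
   - (a) Set $y_k=\dfrac{(k-1)x_{k-1}+4v_{k-1}}{k+3}$.
   - (b) Each player computes and **communicates**
   $$x_k^n=\arg\min_x\ f_n(x;y_k^{-n})+\tfrac\alpha2\|x-z_s^n\|^2+\tfrac\lambda2\|x-y_k^n\|^2 .$$
   - (c) Each player computes and **communicates**
   $$v_k^n=v_{k-1}^n-a_k\big(G_n(x_k)+\alpha(x_k^n-z_s^n)\big).$$
3. Set $z_{s+1}=\dfrac1A\displaystyle\sum_{k=1}^Ta_kx_k-\frac{z_s-v_T}{A(\alpha+\mu)}$.

**Output:** $z_S$.

An epoch takes $2T$ rounds. With stochastic gradients, step (b) is replaced by $K$ steps of local SGD, and step (c) uses the mean of $K$ samples. Our analysis needs three assumptions.

**Assumption 1.** *Player $n$'s oracle returns an unbiased estimate of $G_n(z)$ with variance at most $\sigma^2$, using fresh randomness at each call.*

**Assumption 2.** *$G$ is $L$-Lipschitz and $\mu$-strongly monotone.*

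**Assumption 3.** *For almost every $z$, $\ \|\operatorname{off}J(z)\|\le\beta$ and $\|J(z)-J(z)^\top\|\le2\nu$.*

The first two are the assumptions of Zindari et al. [2024]. The third only names two constants, since $\beta=2L$ is always admissible. In their bilinear game, $\beta$ is the norm of the interaction matrix. The diagonal blocks of $J$ are Hessians, so $\nu=\beta$ is always admissible, while $\nu=0$ describes potential games. We take $\beta>0$ and $0\le\nu\le\beta$, and define

$$\delta:=(\ln N+\sqrt2)\,\beta\le4\beta\ln N,\qquad \Gamma:=\frac{\sqrt{\beta(\mu+\nu)\ln N}}{\mu}.$$

## 6 Convergence analysis

We first bound the error that drives the analysis of decoupled methods, and then apply the bound to Algorithm 1.

### 6.1 The error of outdated strategies

**Theorem 1.** *Under Assumptions 2 and 3, for all $y$ and $z$,*

$$\|G(z\mid y)-G(z)\|\le\delta\,\|z-y\|. \tag{1}$$

*For every $N\ge2$, the statement is false if $\delta$ is replaced by any number smaller than $\beta\ln N$, even for smooth games with scalar strategies.*

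**Discussion.** For affine $G$, inequality (1) holds with $\beta$ in place of $\delta$. The logarithm is therefore an effect of nonlinearity.

As $K\to\infty$ with a small fixed step size, a round of deterministic Decoupled SGD becomes a simultaneous best response. Theorem 1 gives its rate.

**Corollary 2.** *A simultaneous best response multiplies the distance to $z^\star$ by at most $(\ln N+\sqrt2)\beta/\mu$.*

### 6.2 N-player games with arbitrary coupling

**Theorem 3.** *Let Assumptions 1–3 hold. Set $\alpha=\mu+12\nu$, $\lambda=\alpha+2\delta$ and $T=\lceil12\sqrt{\lambda/\alpha}\,\rceil$. With exact local computations, Algorithm 1 satisfies*

$$\|z_S-z^\star\|^2\le\Big(\frac{\alpha}{\alpha+\mu}\Big)^SB^2 .$$

*With $K$ stochastic gradients per player and round, it satisfies*

$$\mathbb E\|z_S-z^\star\|^2\le2\Big(\frac{\alpha}{\alpha+\mu}\Big)^SB^2+\frac{C'(B^2+\sigma^2)}{K},$$

*where $C'$ depends only on $S,N,L,\mu,\beta,\nu$. Hence, for $\epsilon\le\frac12$ and large enough $K$, it reaches mean squared error $\epsilon B^2$ in $O\big((1+\Gamma)\ln\frac1\epsilon\big)$ rounds.*

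**Discussion.** Taking $\nu=\beta$, the factor $NL^2/\mu^2$ of Zindari et al. [2024] is replaced by $O\big((1+\beta/\mu)\sqrt{\ln N}\big)$. Smoothness and noise affect only the number of local steps.

The proof uses $\delta$ only through (1). For affine games we may therefore take $\delta=\beta$, and the number of rounds no longer depends on $N$.

## 7 A lower bound for N-player games

We now show that no protocol removes the dependence on $N$.

**Theorem 4.** *There is an absolute constant $C\ge1$ with the following property. Let $N\ge2$, $\ \mu,\beta,\sigma,B>0$, $\ 0\le\nu\le\beta$ and $L\ge3\mu+\beta\ln N$. For all $R$ and $K$ there is a dimension $d$ such that every protocol with $R$ rounds and $K$ local steps on $(\mathbb R^d)^N$ has*

$$\mathbb E\|\hat z-z^\star\|^2\ge\frac{B^2}{8}\Big(1+\frac C\Gamma\Big)^{-4R}$$

*for some game and oracle that satisfy Assumptions 1–3 and $\|z^\star\|=B$.*

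Let $R^\star(\epsilon)$ be the least $R$ for which, with some $K$, there are protocols in all dimensions that guarantee $\mathbb E\|\hat z-z^\star\|^2\le\epsilon B^2$ under Assumptions 1–3.

**Corollary 5.** *For the parameters of Theorem 4 and $0<\epsilon\le1/64$,*

$$R^\star(\epsilon)=\Theta\left(\left\lceil\frac{\ln(1/\epsilon)}{\ln(1+1/\Gamma)}\right\rceil\right),$$

*with absolute implied constants.*

**Discussion.** These results cover three regimes.

- General games ($\nu=\beta$) with $\beta\ge\mu$ need $\Theta\big(\frac\beta\mu\sqrt{\ln N}\ln\frac1\epsilon\big)$ rounds.
- Potential games with $\beta\ln N\ge\mu$ need $\Theta\big(\sqrt{\beta\ln N/\mu}\,\ln\frac1\epsilon\big)$ rounds. This is the same problem as strongly convex minimization with the variables split among $N$ machines.
- If $\beta\ln N\le\mu/8$, the best contraction of the distance per round is $\Theta(\beta\ln N/\mu)$. By Corollary 2, plain Decoupled SGD with fully converged local steps attains it.

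In particular, no fixed ratio $\beta/\mu$, however small, lets the players halve their error in a number of rounds bounded independently of $N$.

The hard game works as follows. Each player owns a chain of coordinates joined by links of stiffness about $\beta\ln N$. These links lie inside the player's own block, so they contribute nothing to $\operatorname{off}J$. Ordinarily the player could traverse the whole chain by local steps. We add a convex function that cancels a link whenever only one player has reached it, and that vanishes when all players agree. The function changes gradually over the $\ln N$ scales between one active player and $N$ active players, which keeps its cross-player Hessian of order $\beta$.

## 8 Conclusion

At fixed interaction strength, the number of players costs a factor $\ln N$ in the accuracy of outdated gradients and a factor $\sqrt{\ln N}$ in communication rounds.

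We have not optimized the absolute constants or the number of local steps. Theorem 4 allows any $\sigma>0$, however small. For $\sigma=0$, our proof covers zero-respecting protocols (Appendix A.3), and the case of exact gradients with unrestricted queries remains open.

## A Appendix

Mollifying a Lipschitz operator preserves monotonicity and makes the bounds of Assumption 3 hold everywhere. The mollified operators converge uniformly. We may therefore assume smoothness when proving (1) and (3).

**Lemma 6** (Approximate potential). *Let $F$ be Lipschitz and $\alpha$-strongly monotone, with $F(0)=0$ and $\|\nabla F-\nabla F^\top\|\le2\nu$ almost everywhere. Put $\phi(x)=\int_0^1\langle F(tx),x\rangle\,dt$. For all $x,u$ and all $c\in\mathbb R$,*

$$0\le\phi(x)\le\langle F(x),x\rangle-\tfrac\alpha2\|x\|^2, \tag{2}$$

$$\phi(x)-\phi(x-u)\le\langle F(x),u\rangle+\nu\|x\|\,\|u+cx\|. \tag{3}$$

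*Proof.* For (2), integrate $0\le\langle F(tx),x\rangle\le\langle F(x),x\rangle-\alpha(1-t)\|x\|^2$ over $t$.

For (3), write $F(x)=\int_0^1\frac{d}{dt}[tF(tx)]\,dt$. Comparing with the derivative of $\phi$ gives

$$\nabla\phi(x)=F(x)+\Omega(x)x,\qquad \Omega(x)=\int_0^1t\,(\nabla F^\top-\nabla F)(tx)\,dt .$$

The matrix $\Omega$ is skew-symmetric and $\|\Omega\|\le\nu$. Now integrate $\langle\nabla\phi(x-tu),u\rangle$ over $t\in[0,1]$. Monotonicity gives $\langle F(x-tu),u\rangle\le\langle F(x),u\rangle$. For $\Omega_t=\Omega(x-tu)$, skew-symmetry gives

$$\langle\Omega_t\,(x-tu),u\rangle=\langle\Omega_t\,x,u+cx\rangle\le\nu\|x\|\|u+cx\|. \qquad\square$$

**Lemma 7** (Masking function). *For $N\ge2$ there are a number $\psi\in[\frac12\ln N,\ln(2N)]$ and a convex function $\Psi:\mathbb R^N\to\mathbb R$ with Lipschitz gradient such that:*

1. *$\nabla\Psi(t\mathbf 1)=0$ for all $t\in\mathbb R$;*
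2. *$\partial_n\Psi(te_n)=\psi t$ for all $t\in\mathbb R$ and $n\in[N]$;*
3. *outside the line $\mathbb R\mathbf 1$, $\Psi$ is smooth, $\|\operatorname{off}\nabla^2\Psi\|\le9$ and $\|\nabla^2\Psi\|\le\ln(N+1)+5$.*

*Proof.* Let $Q_n=e_ne_n^\top+I/N$, so that $\sum_nQ_n=2I$. For $w\ne0$ put

$$r=\frac{\|w\|^2}{N},\qquad r_n=w^\top Q_nw=w_n^2+r,\qquad \ell_n=\ln\frac{r_n}{r},\qquad \Psi_0(w)=\frac12\sum_nr_n\ell_n ,$$

and let $\Psi_0(0)=0$. This function is even and homogeneous of degree two. It is therefore $C^1$, with $\nabla\Psi_0(0)=0$.

For a positive quadratic form $q=w^\top Qw$, the Hessian of $q\ln q$ is $2(1+\ln q)Q+4Qww^\top Q/q$. Apply this to $\Psi_0=\frac12\sum_nr_n\ln r_n-Nr\ln r$. With $\Lambda=\operatorname{diag}(\ell_n)$ and $\bar\ell=\frac1N\sum_n\ell_n$, we obtain

$$\nabla^2\Psi_0=\Lambda+\bar\ell I+E,\qquad E=2\sum_n\frac{Q_nww^\top Q_n}{r_n}-4\frac{ww^\top}{\|w\|^2}.$$

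By Cauchy–Schwarz, for every $v$,

$$\frac{2(v^\top w)^2}{\|w\|^2}=\frac{(\sum_nv^\top Q_nw)^2}{\sum_nr_n}\le\sum_n\frac{(v^\top Q_nw)^2}{r_n}\le\sum_nv^\top Q_nv=2\|v\|^2 .$$

Hence $0\preceq E\preceq4I$. Also $0\le\ell_n\le\ln(N+1)$. The inequality $\ln(1+t)\le\sqrt t$ gives $\frac1N\sum_n\ell_n^2\le1$, and so $\bar\ell\le1$. Thus $0\preceq\nabla^2\Psi_0\preceq(\ln(N+1)+5)I$ away from the origin, and $\Psi_0$ is convex with Lipschitz gradient.

Let $u=\mathbf 1/\sqrt N$ and $P=I-uu^\top$, and define $\Psi(w)=\Psi_0(Pw)$. Property 1 is immediate. By homogeneity, $\Psi(te_n)=\psi t^2/2$, where

$$\psi=2\Psi_0(Pe_n)=\Big(1-\frac1N\Big)\ln\frac{N^2}{N-1}.$$

This gives property 2 and the range of $\psi$.

For property 3, write $\nabla^2\Psi=P\,\nabla^2\Psi_0\,P$, with $\nabla^2\Psi_0$ evaluated at $Pw$. Since $\|\Lambda u\|\le1$, the matrix

$$P\Lambda P-\Lambda=-uu^\top\Lambda-P\Lambda uu^\top$$

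has norm at most $2$. So $\nabla^2\Psi-\Lambda$ is symmetric with spectrum in $[-2,7]$. Its diagonal entries lie in the same interval. Its off-diagonal part, which equals $\operatorname{off}\nabla^2\Psi$, therefore has norm at most $9$. $\square$

**Lemma 8** (A slowly decaying chain). *Let $\omega>0$ and $0\le b\le\omega$. Put $\zeta=\sqrt{b/\omega}$ if $b>0$, and $\zeta=1$ otherwise. On $\mathbb R^D$ let $(\Sigma\xi)_j=\xi_{j+1}$, with $\xi_{D+1}=0$, and set*

$$\mathcal T=2I-\Sigma-\Sigma^\top,\qquad U=b\,\big(I-(1-\zeta)\Sigma\big)^{-1}(I-\Sigma).$$

*Then $U$ is upper triangular, $\|U\|\le2b$, and $0\preceq\frac12(U+U^\top)\preceq\omega\mathcal T$. As $D\to\infty$, the solution of $(2\mu I+\omega\mathcal T-U)\xi=\omega e_1$ converges in $\ell^2$ to $(q^j)_{j\ge1}$, where $q=1/(1+t)$ and $t>0$ solves*

$$2\mu=\frac{\omega t^2}{1+t}+\frac{bt}{t+\zeta}. \tag{4}$$

*Proof.* Put $\rho=1-\zeta$. The matrices $\mathcal T$ and $U$ are finite sections of Toeplitz operators, with symbols $|1-w|^2$ and $b(1-w)/(1-\rho w)$ on $|w|=1$. On this circle $|1-\rho w|\ge\zeta$, and hence $|1-w|\le2|1-\rho w|$. Moreover,

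$$0\le b\operatorname{Re}\frac{1-w}{1-\rho w}=\frac{b(1+\rho)|1-w|^2}{2|1-\rho w|^2}\le\omega|1-w|^2 .$$

These bounds on the symbols give the bounds on $U$.

The right side of (4) increases from $0$ to $\infty$, so $t$ exists. In terms of $q$, equation (4) reads

$$2\mu=\omega(1-q)^2/q+b(1-q)/(1-\rho q).$$

Substitution shows that $(q^j)_{j\ge1}$ solves the infinite system. Its truncation solves the finite system with a residual that tends to zero. The inverse of the finite matrix has norm at most $1/(2\mu)$, which proves the convergence. $\square$

### A.1 Proof of Theorem 1 and Corollary 2

**The inequality.** We move the players from $z$ back to $y$, starting at independent random times. Let $\tau_1,\dots,\tau_N$ be independent standard exponential variables, let $h=z-y$, and define

$$\theta_m(t)=\min\{1,e^{\tau_m-t}\},\qquad Z^m(t)=y^m+\theta_m(t)h^m .$$

Direct integration gives $\mathbb E\,\dot\theta_m(t)^2=e^{-t}-e^{-2t}$ and $\mathbb E\,\theta_m(t)^2\le2e^{-t}$.

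Put $u_n(t)=\mathbb E\,G_n(z^n;Z^{-n}(t))$. Then $u$ is Lipschitz and $u(0)=G(z)$. The event $\{\tau_n>t\}$ has probability $e^{-t}$, is independent of $Z^{-n}$, and implies $Z^n(t)=z^n$. Therefore

$$\dot u_n(t)=\mathbb E\sum_{m\ne n}J_{nm}(z^n;Z^{-n})\dot Z^m=\mathbb E\Big[\big(\operatorname{off}J(Z)\,\dot Z\big)^n\ \Big|\ \tau_n>t\Big].$$

All players' derivatives are now expressed through the same random vector. Apply Jensen's inequality, remove the conditioning at the cost of a factor $e^t$, and sum over $n$:

$$\|\dot u(t)\|^2\le e^t\,\mathbb E\|\operatorname{off}J(Z)\dot Z\|^2\le e^t\beta^2\,\mathbb E\|\dot Z\|^2\le\beta^2\|h\|^2 .$$

Each $G_n$ is $\beta$-Lipschitz in the opponents' strategies, so

$$\|u(t)-G(z\mid y)\|^2\le N\beta^2\,\mathbb E\|Z(t)-y\|^2\le2Ne^{-t}\beta^2\|h\|^2 .$$

Thus $\|G(z)-G(z\mid y)\|\le(t+\sqrt{2Ne^{-t}})\beta\|h\|$. Taking $t=\ln N$ proves (1).

**Sharpness.** Fix $\varepsilon\in(0,1)$. Choose a smooth $\vartheta:\mathbb R\to[0,\pi/2]$ that equals $0$ on $[0,1-\varepsilon]$ and $\pi/2$ outside $(-1,1)$. Put $w(t)=\int_0^t\cos\vartheta$. For $z\in\mathbb R^N$ write $w_n=w(z^n)$ and $\vartheta_n=\vartheta(z^n)$, and define

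$$G_n(z)=Mz^n+\beta\,w_n\sin\vartheta_n\,\ln\Big(\varepsilon+\sum_mw_m^2\Big).$$

Let $f_n$ be an antiderivative of $G_n$ in $z^n$. The Frobenius norm of $\operatorname{off}J$ is at most

$$\beta\,\frac{2\big(\sum_nw_n^2\sin^2\vartheta_n\big)^{1/2}\big(\sum_nw_n^2\cos^2\vartheta_n\big)^{1/2}}{\varepsilon+\sum_nw_n^2}\le\beta .$$

The matrix $J-MI$ is bounded, so Assumption 2 holds for large $M$ and a suitable $L$. For $y=0$ and $z=\mathbf 1$, every coordinate of $G(z)-G(z\mid y)$ equals

$$\beta\,w(1)\ln\frac{\varepsilon+Nw(1)^2}{\varepsilon+w(1)^2}.$$

This tends to $\beta\ln N$ as $\varepsilon\to0$.

**Corollary 2.** The best response $z^+$ to $z$ satisfies $G(z^+\mid z)=0$. The operator $G(\cdot\mid z)$ is $\mu$-strongly monotone, so

$$\mu\|z^+-z^\star\|\le\|G(z^\star\mid z)\|=\|G(z^\star\mid z)-G(z^\star)\|\le\delta\|z-z^\star\|. \qquad\square$$

### A.2 Proof of Theorem 3

Fix an epoch. Write $z=z_s$ and $F(x)=G(x)+\alpha(x-z)$. Let $p$ be the zero of $F$, and put $\Delta=\|z-p\|$. Since $\lambda\ge\alpha$, we have $T\le13\sqrt{\lambda/\alpha}$ and

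$$\frac{18}{\alpha}\le A=\frac{T(T+1)}{8\lambda}\le\frac{23}{\alpha}.$$

**The inner loop.** For this part, translate so that $p=0$, and take $\phi$ from Lemma 6. Put $g_k=F(x_k)$, $w_k=y_k-x_k$ and $u_k=x_k-x_{k-1}$. The optimality conditions of step (b), together with (1), give $\|g_k-\lambda w_k\|\le\frac\lambda2\|w_k\|$. Squaring yields

$$\langle g_k,w_k\rangle\ge\frac{\|g_k\|^2}{2\lambda}+\frac{3\lambda}{8}\|w_k\|^2 . \tag{5}$$

Let $b_k=\frac12\sum_{i\le k}a_i$ and $c_k=b_{k-1}+a_k=k(k+3)/(16\lambda)$. Then $c_k\ge\lambda a_k^2$, and step (a) is equivalent to

$$a_kv_{k-1}=a_kx_k+b_{k-1}u_k+c_kw_k . \tag{6}$$

Expanding $v_k=v_{k-1}-a_kg_k$ and using (5) and (6), we get

$$\tfrac12\|v_k\|^2-\tfrac12\|v_{k-1}\|^2\le-a_k\langle g_k,x_k\rangle-b_{k-1}\langle g_k,u_k\rangle-\tfrac{3\lambda}{8}c_k\|w_k\|^2 .$$

By (3) with $c=a_k/b_{k-1}$, and by (6),

$$b_{k-1}\big(\phi(x_k)-\phi(x_{k-1})\big)\le b_{k-1}\langle g_k,u_k\rangle+\nu\|x_k\|\big(a_k\|v_{k-1}\|+c_k\|w_k\|\big).$$

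For $k=1$ this holds trivially, because $b_0=0$.

Define $\mathcal E_k=b_k\phi(x_k)+\frac12\|v_k\|^2$. Add the last two inequalities and bound $\frac{a_k}2\phi(x_k)$ by (2):

$$\mathcal E_k-\mathcal E_{k-1}+\tfrac{a_k}{2}\langle g_k,x_k\rangle\le-\tfrac{\alpha a_k}{4}\|x_k\|^2+\nu a_k\|x_k\|\|v_{k-1}\|+c_k\Big(\nu\|x_k\|\|w_k\|-\tfrac{3\lambda}{8}\|w_k\|^2\Big).$$

The second term on the right is at most $\frac{\alpha a_k}{8}\|x_k\|^2+\frac{2\nu^2a_k}{\alpha}\|v_{k-1}\|^2$. The third is at most $\frac{2\nu^2c_k}{3\lambda}\|x_k\|^2$. Since $c_k/a_k\le T\le13\lambda/\alpha$ and $\nu\le\alpha/12$, this is in turn at most $\frac{\alpha a_k}{8}\|x_k\|^2$. Hence

$$\mathcal E_k+\tfrac{a_k}{2}\langle g_k,x_k\rangle\le\big(1+4\nu^2a_k/\alpha\big)\mathcal E_{k-1}.$$

All terms are nonnegative, and $e^{4\nu^2A/\alpha}\le e^{92/144}<2$. Unrolling the recursion and undoing the translation gives

$$\|v_T-p\|^2+\sum_{k=1}^Ta_k\langle g_k,x_k-p\rangle\le2\Delta^2 . \tag{7}$$

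**The outer step.** Let $\bar x=\frac1A\sum_ka_kx_k$ and $\bar g=\frac1A\sum_ka_kg_k=(z-v_T)/A$. Then $z_{s+1}=\bar x-\bar g/(\alpha+\mu)$. From (7), the strong monotonicity of $F$, and $\alpha A\ge18$, we obtain

$$\|\bar x-p\|\le\Delta/3,\qquad\|\bar x-z\|\ge2\Delta/3,\qquad\|\bar g\|\le\alpha\Delta/6 .$$

The strong monotonicity of $G$ gives

$$\langle g_k,x_k-z^\star\rangle\ge\tfrac{\alpha+\mu}{2}\|x_k-z^\star\|^2+\tfrac\alpha2\|x_k-z\|^2-\tfrac\alpha2\|z-z^\star\|^2 .$$

Average this with weights $a_k/A$. By (7), the averaged left side is at most $2\Delta^2/A+\langle\bar g,p-z^\star\rangle$. Apply Jensen's inequality to the right side and expand $\|z_{s+1}-z^\star\|^2$:

$$\begin{aligned}
\tfrac{\alpha+\mu}{2}\|z_{s+1}-z^\star\|^2-\tfrac\alpha2\|z-z^\star\|^2
&\le-\tfrac\alpha2\|\bar x-z\|^2+\frac{2\Delta^2}{A}+\langle\bar g,p-\bar x\rangle+\frac{\|\bar g\|^2}{2\alpha}\\
&\le\alpha\Delta^2\Big(-\frac29+\frac19+\frac1{18}+\frac1{72}\Big)\le0 .
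\end{aligned}$$

This proves the first claim.

For the round count, $O(\frac\alpha\mu\ln\frac1\epsilon)$ epochs suffice, and they take $O(\frac{\sqrt{\lambda\alpha}}{\mu}\ln\frac1\epsilon)$ rounds. Since $\nu\le\sqrt{\beta\nu}$, we have $\sqrt{\lambda\alpha}\le\alpha+\sqrt{2\delta\alpha}=O(\mu(1+\Gamma))$.

**Stochastic gradients.** Each local problem is $m$-strongly convex and $\ell$-smooth, with $m=\mu+\alpha+\lambda$ and $\ell=L+\alpha+\lambda$. Run SGD from $y_k^n$ with step sizes $\gamma_i=2/(m(i+i_0))$, where $i_0=2\ell/m$. Its mean squared error satisfies $\varepsilon_{i+1}\le(1-m\gamma_i)\varepsilon_i+\gamma_i^2\sigma^2$. By induction,

$$\varepsilon_K\le\frac{\max\{i_0\varepsilon_0,\,4\sigma^2/m^2\}}{K+i_0}.$$

The sample mean in step (c) has variance at most $\sigma^2/K$.

Call the list of all stored iterates the state. By strong convexity, the exact solution of step (b) is Lipschitz in $(y_k,z_s)$. So every exact step is a Lipschitz map of the state, and it fixes the state whose entries all equal $z^\star$. If the current state is at distance $\varrho$ from that fixed state, the noisy step differs from the exact step by $O((\varrho^2+\sigma^2)/K)$ in conditional mean square. All constants depend only on $N,L,\mu,\beta,\nu$.

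Induction over the finitely many steps shows that the noisy and exact outputs differ by $O((B^2+\sigma^2)/K)$ in mean square, with a constant that also depends on $S$. The second claim follows. $\square$

### A.3 Proof of Theorem 4

**Step 1: the core game.** Take $\Psi$ and $\psi$ from Lemma 7. Apply Lemma 8 with

$$\omega=\frac{\beta\psi}{144}\ge\frac{\beta\ln N}{288},\qquad b=\frac{\nu}{500}\le\omega .$$

Player $n$ controls $X^n\in\mathbb R^D$. We call $X_j=(X_j^1,\dots,X_j^N)\in\mathbb R^N$ level $j$. Fix the boundary values $X_0=c\mathbf 1$ and $X_{D+1}=0$, with $c>0$ chosen below. Define

$$\Phi(X)=\frac{\beta}{144}\sum_{j=0}^{D}\Big[\frac\psi2\|X_j-X_{j+1}\|^2+\Psi(X_j+X_{j+1})\Big],$$

$$h_n(X)=\Phi(X)-\frac1{N-1}\sum_{m\ne n}\langle X^n,UX^m\rangle,\qquad H_n=\nabla_{X^n}h_n .$$

Let $W=(\mathbf 1\mathbf 1^\top-I)/(N-1)$, a symmetric matrix of norm $1$. Almost everywhere,

$$\nabla H=I\otimes\omega\mathcal T-W\otimes U+\frac{\beta}{144}\nabla^2\sum_j\Psi(X_j+X_{j+1}).$$

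By Lemma 8 and the convexity of $\Psi$, the operator $H$ is monotone. The linear part of $X\mapsto(X_j+X_{j+1})_j$ has norm at most $2$ and acts separately on each player. Lemma 7 therefore gives

$$\begin{gathered}
\|\operatorname{off}\nabla H\|\le\frac{36\beta}{144}+2b\le\frac\beta2,\qquad\|\nabla H-\nabla H^\top\|\le4b\le\nu,\\
\|\nabla H\|\le\frac{\beta}{36}\big(\psi+\ln(N+1)+5\big)+2b\le\beta\ln N .
\end{gathered} \tag{8}$$

When all players use the same vector, the gradients of $\Psi$ vanish. So the zero of $2\mu X+H(X)$ has $X^n=\xi$ for all $n$, where $(2\mu I+\omega\mathcal T-U)\xi=c\,\omega e_1$. By Lemma 8 we can fix $D>R$, and then $c$, so that

$$N\|\xi\|^2=B^2,\qquad N\sum_{j>R}\xi_j^2\ge\tfrac12q^{2R}B^2 . \tag{9}$$

**Step 2: one level per round.** For $1\le r\le R$, define the set of (player, level) pairs

$$I_{n,r}=\{(m,j):m\in[N],\ 1\le j<r\}\cup\{(n,r)\}.$$

We claim:

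$$\text{if $X$ is supported on $I_{n,r}$, then $H_n(X)$ is supported on levels $1,\dots,r$.} \tag{10}$$

The term with $U$ contributes nothing at levels above $r$, because $U$ is upper triangular. The summands of $\Phi$ with $j>r$ have zero gradient. It remains to check the summand $j=r$, where $X_r=te_n$ for some $t$ and $X_{r+1}=0$. Its derivative with respect to $X_{r+1}^n$ is proportional to $-\psi t+\partial_n\Psi(te_n)$, which is zero by Lemma 7. This proves (10).

Call a protocol zero-respecting if its queries and output use only coordinates that have been nonzero in a gradient already seen. By (10), such a protocol reaches at most level $R$ on the operator $2\mu X+H(X)$, even with exact gradients. So (9) bounds its error from below. Steps 3 to 5 treat arbitrary protocols.

**Step 3: embedding.** Let $V_1,\dots,V_N\in\mathbb R^{d\times D}$ be independent uniformly random matrices with orthonormal columns. Write $X^n=V_n^\top z^n$ and $V=\operatorname{diag}(V_1,\dots,V_N)$.

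For $\varepsilon>0$, choose a smooth radial function $\chi$ with values in $[0,1]$ such that

- $\chi(z)=1$ for $\|z\|\le B+1$, and $\chi(z)=0$ for $\|z\|\ge\bar B$;
- $\|\nabla\chi(z)\|\le\varepsilon/\|z\|$ and $\|\nabla^2\chi(z)\|\le\varepsilon/\|z\|^2$.

A sufficiently slowly varying function of $\ln\|z\|$ has these properties, with $\bar B$ depending only on $B$ and $\varepsilon$. Set $f_n(z)=\mu\|z^n\|^2+\chi(z)h_n(X)$. Then $G_n(z)=\mathcal G_n(z,X)$, where

$$\mathcal G_n(z,Y):=2\mu z^n+\chi(z)V_nH_n(Y)+h_n(Y)\nabla_{z^n}\chi(z).$$

The functions $h_n$ grow at most quadratically and their gradients at most linearly. Hence, almost everywhere,

$$J=2\mu I+\chi V(\nabla H)V^\top+E,\qquad\|E\|\le C_1\varepsilon,$$

with $C_1$ independent of $d$, $V$ and $\varepsilon$. Choose $\varepsilon$ so that $C_1\varepsilon\le\min\{\mu,\beta/4\}$, and also $C_1\varepsilon\le\nu/2$ if $\nu>0$. If $\nu=0$, then $G$ is the gradient of $\mu\|z\|^2+\chi\Phi$, so $J$ is symmetric.

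By (8) and $\|\operatorname{off}E\|\le2\|E\|$, Assumptions 2 and 3 hold with Lipschitz constant $3\mu+\beta\ln N$. The equilibrium is $z^\star=(V_n\xi)_n$, and it has norm $B$.

**Step 4: the oracle.** Let $[X]_\tau$ denote $X$ with all entries of absolute value at most $\tau$ set to zero. Put $\tilde G_n(z)=\mathcal G_n(z,[X]_\tau)$. Since $\chi$ vanishes outside a ball, $\|\tilde G_n-G_n\|\le C_2\tau$ everywhere, with $C_2$ independent of $d$, $V$ and $\tau$.

Let $p=1/(8NK(R+1))$ and $\tau=\sigma\sqrt p/C_2$. The oracle draws $\eta\sim\mathrm{Bernoulli}(p)$ and returns

$$\tilde G_n(z)+\frac\eta p\big(G_n(z)-\tilde G_n(z)\big).$$

This estimate is unbiased, and its variance is at most $C_2^2\tau^2/p=\sigma^2$. With probability at least $7/8$, every call made by the protocol has $\eta=0$.

**Step 5: comparison with an ideal run.** Run the protocol a second time with the same seed and the same $V$. In this ideal run, answer player $n$'s query $z$ in round $r$ by $\mathcal G_n(z,Y)$, where $Y$ is $[X]_\tau$ with all entries outside $I_{n,r}$ set to zero.

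By (10), this answer depends only on $z$ and the columns of $V$ indexed by $I_{n,r}$. Also $I_{m,r-1}\subseteq I_{n,r}$ for all $m$. By induction, player $n$'s ideal queries in round $r$ are functions of the seed and those columns.

Conditionally on the seed and those columns, any other column is uniform on the unit sphere of a subspace of dimension at least $d-D$. Consider the event that some ideal query with $\|z\|\le\bar B$ has $|X_j^m|>\tau$ for an index $(m,j)$ outside its set $I_{n,r}$. By Chebyshev's inequality and a union bound, its probability is at most

$$\frac{N^2KRD\,\bar B^2}{\tau^2(d-D)}.$$

Choose $d$ so that this is at most $1/8$. Queries with $\|z\|>\bar B$ receive the answer $2\mu z^n$ in both runs. If the event fails and every $\eta$ is zero, the two runs agree query by query. They therefore coincide with probability at least $3/4$.

The ideal output depends only on the seed and the columns of levels at most $R$. Reversing the signs of all higher columns preserves both the law of $V$ and this output. It moves $z^\star$ by a distance $2(N\sum_{j>R}\xi_j^2)^{1/2}$. By (9), the ideal output has squared error at least $\frac12q^{2R}B^2$ with probability at least $1/2$.

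The real output thus has this error with probability at least $1/4$. Averaging over $V$, some fixed $V$ satisfies

$$\mathbb E\|\hat z-z^\star\|^2\ge\tfrac18\,q^{2R}B^2 .$$

**Step 6: the decay rate.** It remains to show that $1/q=1+t\le(1+C/\Gamma)^2$, where $t$ solves (4).

Suppose $b\le4\mu$. Then $\nu=O(\mu)$, so $\Gamma^2=O(\omega/\mu)$. By (4),

$$\sqrt{1+t}-\frac1{\sqrt{1+t}}=\frac{t}{\sqrt{1+t}}\le\sqrt{2\mu/\omega}.$$

Hence $\sqrt{1+t}\le1+O(1/\Gamma)$.

Suppose instead $b>4\mu$. Then $\Gamma^2=O(\omega b/\mu^2)$. By (4), $t/(t+\zeta)\le2\mu/b<\frac12$. This gives first $t\le\zeta$, and then

$$t\le\frac{4\mu\zeta}{b}=\frac{4\mu}{\sqrt{b\omega}}=O(1/\Gamma).$$

All implied constants are absolute. $\square$

### A.4 Proof of Corollary 5

If error $\epsilon B^2$ is attainable in $R$ rounds, Theorem 4 gives

$$4R\ln(1+C/\Gamma)\ge\ln\frac1{8\epsilon}\ge\frac12\ln\frac1\epsilon .$$

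Since $\ln(1+C/\Gamma)\le C\ln(1+1/\Gamma)$ and $R$ is an integer, the lower bound follows.

If $\Gamma\ge1/8$, the upper bound follows from Theorem 3, because $1+\Gamma\le9\Gamma\le9/\ln(1+1/\Gamma)$.

If $\Gamma<1/8$, use simultaneous best responses. By Corollary 2, each round multiplies the distance to $z^\star$ by at most

$$\delta/\mu\le4\Gamma^2\le(1+1/\Gamma)^{-1}.$$

The best responses are approximated by local SGD as at the end of Appendix A.2, with $m=\mu$ and $\ell=L$. $\square$
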